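# Time-dependent cut set inequalities: a stronger formulation, faster separation and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lera-Romero and Miranda-Bront introduced the time-dependent cut set inequalities (TDCSI) for routing with piecewise linear travel times and separated them in $O(|V||\hat A|^3)$ time. Here $V$ is the vertex set and $\hat A$ is the set of arc–period pairs. We reduce this bound to $|V||\hat A|^{1+o(1)}$ for points with a polynomially bounded common denominator. The same time suffices for a stronger family, written with $O(|\hat A|\log|\hat A|)$ additional continuous variables, which implies every TDCSI and can raise the linear programming bound by an arbitrarily large amount. Under the Orthogonal Vectors hypothesis, neither family can be separated exactly in time $O((|V||\hat A|)^{1-\delta})$ for any $\delta>0$. Finally, the stronger family has a compact formulation of size $O(|V||\hat A|\log|\hat A|)$, and we prove unconditionally that this is optimal in the worst case up to the logarithm. For each fixed $\varepsilon\in[0,1)$, there are instances on which every linear relaxation that enforces the TDCSI within additive error $\varepsilon$ has $\Omega(|V||\hat A|)$ inequalities, whatever auxiliary variables it uses.

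**Keywords:** Time-Dependent Routing; Valid Inequalities; Separation; Extended Formulations

## 1 Introduction and literature review

The time needed to drive between two customers depends on the hour of departure. In the model of Ichoua et al. (2003) this dependence is piecewise linear, which leads to integer programs with one binary variable for each linear piece of each arc. Sun et al. (2018) use such a program for a profitable tour problem, and Montero et al. (2017) for the traveling salesman problem (TSP) with time windows. Our subject is the polyhedral theory of these programs. For exact methods based on dynamic programming, see Soulignac (2026).

The closest work is Lera-Romero & Miranda-Bront (2021), cited below as LM. Their central polyhedral result concerns the *time-dependent cut set inequalities* (TDCSI). This family contains the generalized cut set inequalities and their *time-dependent flow inequalities* (TDFI), and they separate it exactly in $O(|V||\hat A|^3)$ time (LM, Propositions 5–8). We know of no later improvement of this bound. Their separation network has an arc for every compatible pair of consecutive arc–period pairs, and there can be $\Theta(|V||\hat A|)$ such arcs. Running the almost-linear flow algorithm of van den Brand et al. (2023) on it therefore gives $|V|^2|\hat A|^{1+o(1)}$.

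Related inequalities are known when time is discrete. See Abeledo et al. (2013) and Miranda-Bront et al. (2014) for position-dependent costs, and Hansknecht et al. (2018) for time-expanded graphs. For position-dependent costs, Godinho et al. (2014) strengthen the multicommodity approach of Wong (1980) by modeling, for each customer, a circuit that does not repeat that customer. We carry this idea over to overlapping time intervals.

It is natural to ask whether the factor $|V|$, which comes from treating customers one at a time, can be avoided. For directed global minimum cut, Fleischmann et al. (2026) remove such a factor. For maximum flows between many pairs, Krauthgamer & Trabelsi (2018) prove conditional lower bounds. As regards formulation size, a recent preprint (arXiv:2612.14834) shows that the spanning tree polytope of $K_n$ needs $\Omega(n^3/\log^7 n)$ inequalities. That bound concerns trees and does not address the dependence on the number of periods.

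### 1.1 Our contributions

First, we introduce the *network cut set inequalities* (NCSI), in a space with $O(|\hat A|\log|\hat A|)$ variables. For each customer, they give an exact description of the chains of compatible arcs that enter that customer at most once (Theorem 1). They imply all TDCSI, and the difference between the two linear programming (LP) bounds can be arbitrarily large (Proposition 3).

Second, we separate both families in $|V||\hat A|^{1+o(1)}\log(2U)$ time, where $U$ is a common denominator of the given point (Theorem 2). Under the Orthogonal Vectors hypothesis, neither exponent can be lowered (Theorem 3).

Third, we determine up to a factor $O(\log|\hat A|)$ the worst-case size of a linear relaxation that implies the TDCSI (Theorem 4). The lower bound $\Omega(|V||\hat A|)$ is unconditional. It applies to arbitrarily strong relaxations, and it persists if violations up to any fixed $\varepsilon<1$ are tolerated.

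Section 2 defines the problem and Section 3 presents the formulations. Section 4 contains the results, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Problem definition

Let $D=(V,A)$ be a digraph without loops or isolated vertices. It has a start depot $o$ with no entering arcs and an end depot $o'$ with no leaving arcs. The other vertices are *customers*, and customer $k$ has profit $p_k$.

Each arc $ij$ has a positive, continuous, piecewise linear travel time $\tau_{ij}(t)$, with $t+\tau_{ij}(t)$ nondecreasing (the FIFO property). The horizon is $[0,T]$, and departures that would arrive after $T$ are discarded. The remaining departure times are divided into closed intervals, called *periods*, on which $\tau_{ij}$ is linear.

A *timed arc* is an arc together with one of its periods, and $\hat A$ is the set of timed arcs. For $e\in\hat A$, let $T_e$ be its period, $\theta_et+\eta_e$ its travel time, and $\vec T_e$ its interval of arrival times.

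A *timed walk* leaves $o$ at a freely chosen time, never waits, and reaches $o'$ within the horizon. We record it as a sequence of timed arcs. A *route* is a timed walk that repeats no vertex. The problem is to find a route minimizing duration minus collected profit. Waiting is excluded as in LM, Section 2.1, and an inequality is *valid* if all routes satisfy it. Resource constraints only remove routes, so they preserve validity. Our lower bounds do not use them.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{e\in S}x_e$. The sets of timed arcs entering and leaving vertex $j$ are $\mathrm{In}(j)$ and $\mathrm{Out}(j)$. Following LM, $f\in\mathrm{Out}(j)$ is a *successor* of $e\in\mathrm{In}(j)$ if $\vec T_e\cap T_f\ne\emptyset$. For $S\subseteq\hat A$, the set $\hat\delta^+(S)$ consists of the successors of members of $S$ that are not themselves in $S$.

A *chain* is a sequence of timed arcs, each a successor of the previous one. It is *complete* if it goes from $o$ to $o'$, and *closed* if its first arc is a successor of its last. Its incidence vector counts arcs with multiplicity. Every timed walk is a complete chain.

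In running times, interval endpoints are given and can be compared in constant time.

## 3 ILP formulations

### 3.1 The breakpoint model

Let $x_e$ indicate the use of $e$, and let $t_e$ be the corresponding departure time, or zero if $e$ is unused. The LP relaxation of the breakpoint model minimizes $t_{o'}-t_o-\sum_kp_ky_k$ subject to

$$x(\mathrm{Out}(o))=1,\qquad x(\mathrm{In}(k))=x(\mathrm{Out}(k))=y_k\le1\quad(k\text{ a customer}),\tag{1}$$

$$\sum_{e\in\mathrm{In}(j)}\big((1+\theta_e)t_e+\eta_ex_e\big)\le t_j\quad(j\ne o),\qquad\sum_{e\in\mathrm{Out}(j)}t_e=t_j\quad(j\ne o'),\tag{2}$$

$$x_e\ge0,\qquad x_e\min T_e\le t_e\le x_e\max T_e\quad(e\in\hat A).\tag{3}$$

The formulation CTTBF of LM aggregates some of the $t_e$ and has the same LP bound (LM, Proposition 1).

**Remark 1.** A timed walk satisfies (1)–(3), except possibly $y_k\le1$, when each variable is summed over repeated visits. Hence a convex combination of timed walks with $y\le1$ is feasible for the relaxation.

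### 3.2 A network formulation

We encode the successor relation without listing its pairs. The tool is the classical segment tree (de Berg et al., 2008, Chapter 10).

**Proposition 1.** *In $O(|\hat A|\log|\hat A|)$ time one can build a digraph $H$ with $O(|\hat A|)$ nodes and $O(|\hat A|\log|\hat A|)$ arcs such that:*

1. *Each $e\in\hat A$ appears as an arc $(e^-,e^+)$, which is the only arc leaving $e^-$ and the only arc entering $e^+$. The other arcs, called links, form an acyclic graph.*
2. *There are nodes $s,s'$ whose only incident arcs are the links $(s,e^-)$ for $e\in\mathrm{Out}(o)$ and $(e^+,s')$ for $e\in\mathrm{In}(o')$.*
3. *There is a path of links from $e^+$ to $f^-$ if and only if $f$ is a successor of $e$. Such a path can be found in $O(\log|\hat A|)$ time.*

*Proof.* Fix a customer $j$ with $\Delta_j$ incident timed arcs. Sort the distinct endpoints of the intervals $\vec T_e$, $e\in\mathrm{In}(j)$, and $T_f$, $f\in\mathrm{Out}(j)$. Two of these intervals meet exactly when they contain a common listed point, since the larger of their left endpoints is then such a point.

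Build a balanced binary tree whose leaves are these points in order. The points of any interval form the leaf sets of $O(\log(2\Delta_j))$ maximal subtrees. Take two copies of the tree, one directed toward the leaves and one toward the root, and identify corresponding leaves. In the first copy, link $e^+$ to the roots of the subtrees of $\vec T_e$. In the second, link the roots of the subtrees of $T_f$ to $f^-$.

Node $e^+$ reaches exactly the leaves in $\vec T_e$, and $f^-$ is reached from exactly the leaves in $T_f$. Every path of links between them contains a leaf. This proves property 3. Adding the timed arcs and the depot links gives properties 1 and 2. The bounds follow from $\sum_j\Delta_j\le2|\hat A|$. □

We add a continuous variable for each arc of $H$ and require that

$$z\ge0\text{ is an }s\text{–}s'\text{ flow of value 1 in }H,\qquad z_e=x_e\quad(e\in\hat A).\tag{4}$$

Fix one path of links for each successor pair. A complete chain then has an *image* in $H$, which is an $s$–$s'$ walk, and the image of a closed chain is a closed walk. Conversely, the timed arcs on an $s$–$s'$ walk of $H$ form a complete chain, and those on a cycle form a closed chain.

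## 4 Polyhedral study

### 4.1 Time-dependent cut set inequalities

For a customer $k$ and a set $S\subseteq\hat A\setminus\mathrm{In}(o')$, the TDCSI of LM is, after cancelling the terms common to both sides,

$$x(S\cap\mathrm{In}(k))\le x\big(\hat\delta^+(S)\setminus\mathrm{In}(k)\big).\tag{5}$$

Its *violation* is the left side minus the right side. The TDFI are the case $S\subseteq\mathrm{In}(k)$.

### 4.2 Network cut set inequalities

The TDCSI require that the flow entering $k$ can continue to the end depot. They allow it to use any successor, even if the rest of the flow then has nowhere to go. The variables $z$ let us exclude this. For a customer $k$ and a node set $R$ of $H$ with $s'\notin R$, define the NCSI

$$\sum_{e\in\mathrm{In}(k):\,e^+\in R}x_e\le z(\delta_H^+(R)),\tag{6}$$

where $\delta_H^+(R)$ is the set of arcs leaving $R$.

**Proposition 2.** *The image of a complete chain that enters $k$ at most once satisfies all NCSI for $k$. In particular, the NCSI are valid. Moreover, a solution of (4) satisfies all NCSI for $k$ if and only if there is a vector $g^k$ on the arcs of $H$ such that*

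$$\begin{gathered}0\le g^k\le z,\qquad g^k\text{ has net outflow }x_e\text{ at }e^+\text{ for each }e\in\mathrm{In}(k),\\ \text{and net outflow zero at every other node except }s'.\end{gathered}\tag{7}$$

*Proof.* For such a chain the left side of (6) is 0 or 1. If it is 1, the image visits $R$ and must leave $R$ to reach $s'$.

For the equivalence, give $H$ the capacities $z$. Add a node $\sigma$ and an arc $(\sigma,e^+)$ of capacity $x_e$ for each $e\in\mathrm{In}(k)$. The cut with source side $\{\sigma\}\cup R$ has capacity $x(\mathrm{In}(k))$ minus the violation of (6). By the max-flow min-cut theorem, all NCSI for $k$ hold exactly when some $\sigma$–$s'$ flow saturates the new arcs. This is (7). □

### 4.3 Relationship among the families

The next result identifies the strength of the NCSI for one customer. Define

$$W_k=\operatorname{conv}\{\text{complete chains entering }k\text{ at most once}\}+\operatorname{cone}\{\text{closed chains not entering }k\},$$

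where chains are identified with their incidence vectors.

**Theorem 1.** *For each customer $k$, the projection onto $x$ of (4) together with the NCSI for $k$ equals $W_k$. Every point of $W_k$ satisfies all TDCSI for $k$.*

*Proof.* Let $x\in W_k$, and let $z$ be the corresponding combination of images. Then (4) holds. The complete chains satisfy (6) by Proposition 2, and the closed chains contribute nothing to its left side.

Conversely, suppose that $(x,z)$ satisfies (4) and the NCSI for $k$. Take $g=g^k$ from (7). For $e\in\mathrm{In}(k)$, the $z$-flow leaving $e^+$ is $x_e$, and the net outflow of $g$ there is also $x_e$. Hence $g_e=0$, and $g=z$ on every arc leaving $e^+$.

Thus $g$ decomposes into cycles and into paths from these nodes $e^+$ to $s'$, none of which uses $\mathrm{In}(k)$. The flow $z-g$ decomposes into cycles and into paths of total weight 1 that start at $s$ and end at $s'$ or at one of these nodes $e^+$. Since $z-g$ vanishes on the arcs leaving these nodes, its cycles avoid $\mathrm{In}(k)$, and its paths use $\mathrm{In}(k)$ only in their last arc.

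At each such $e^+$, paths of $z-g$ of total weight $x_e$ end and paths of $g$ of the same weight begin. Concatenate them in pairs, splitting weights as needed. This writes $z$ as a convex combination of $s$–$s'$ walks that use $\mathrm{In}(k)$ at most once, plus cycles that avoid it. Therefore $x\in W_k$.

Finally, suppose that a complete chain enters $k$ at most once and uses an arc of $S\cap\mathrm{In}(k)$. Its last arc is not in $S$, so there is a first later arc outside $S$. That arc belongs to $\hat\delta^+(S)\setminus\mathrm{In}(k)$, and (5) holds. For the other generators of $W_k$, the left side of (5) is zero. □

The additional strength can be seen in the objective of the problem itself.

**Proposition 3.** *For every $p>0$ there is an instance with six vertices and optimal value 2 on which (1)–(3) with all TDCSI has value at most $(28-p)/3$, whereas (1)–(4) with all NCSI has value 2.*

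*Proof.* Take customers $u,w,w',k$ and $T=10$. Customer $k$ has profit $p$ and the others have profit zero. Each arc has a single period and the following constant travel time.

| Arcs | Travel time |
|---|---|
| $ou,\ uw,\ w'u,\ uo',\ wo',\ ow'$ | 1 |
| $wk,\ kw'$ | 3 |
| $ow,\ w'o'$ | 8 |

Two consecutive arcs form a successor pair exactly when their travel times sum to at most 10. Only the pairs $(ow,wk)$ and $(kw',w'o')$ fail.

Give weight $1/3$ to each of the timed walks $(o,u,w,k,w',u,o')$, $(o,w,o')$ and $(o,w',o')$. By Remark 1 this is feasible, and its value is $(28-p)/3$. The point lies in $W_j$ for every customer $j\ne u$, so it satisfies the TDCSI for those customers.

For $u$, consider the disjoint chains $(ou,uw,wo')$ and $(w'u,uo')$, whose arcs all have value $1/3$. Each arc of $S\cap\mathrm{In}(u)$ starts one of these chains and is followed on it by an arc of $\hat\delta^+(S)\setminus\mathrm{In}(u)$. So the TDCSI for $u$ hold too.

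On the other hand, a complete or closed chain through $k$ contains $uw,wk,kw',w'u$ consecutively. It enters $u$ at least twice if it is complete, and at least once if it is closed. Hence $x\in W_u$ forces $y_k=0$. Summing (2) gives $t_{o'}-t_o\ge\sum_e\eta_ex_e\ge x(\mathrm{Out}(o))+x(\mathrm{In}(o'))=2$. The route $(o,u,o')$ attains this value. □

### 4.4 Separation routines

Both families can be separated with one minimum cut computation per customer in a network of the size of $H$.

**Theorem 2.** *Suppose that the coordinates of the given point lie in $[0,1]$ and are multiples of $1/U$. A most violated TDCSI, and likewise a most violated NCSI, can be found deterministically in time*

$$|V|\,|\hat A|^{1+o(1)}\log(2U).$$

*A most violated TDFI can be found in time $|\hat A|^{1+o(1)}\log(2U)$. For arbitrary nonnegative real coordinates, the TDCSI and the NCSI can be separated with $O(|V||\hat A|^2\log^2|\hat A|)$ arithmetic operations.*

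The proof is in Appendix A.1.

We next show that the factor $|V|$ is unlikely to be removable. The Orthogonal Vectors problem asks whether two lists of $N$ vectors in $\{0,1\}^d$ contain a pair, one from each list, with inner product zero. The *Orthogonal Vectors hypothesis* (OVH) states that it cannot be solved in time $N^{2-\delta}d^{O(1)}$ for any $\delta>0$. It follows from the Strong Exponential Time Hypothesis (Williams, 2005).

**Theorem 3.** *Assume OVH, and fix $\delta\in(0,1)$ and $\gamma\in(0,1]$. No algorithm, given an instance and a solution $(\bar x,\bar z)$ of (4), distinguishes the following cases in time $O((|V||\hat A|)^{1-\delta})$:*

- *(a) $(\bar x,\bar z)$ satisfies every NCSI;*
- *(b) $\bar x$ violates some TDCSI.*

*This holds even if $|V|\le|\hat A|^\gamma$, the point has a common denominator $U\le2|\hat A|$, and $\bar x$ extends to a solution of (1)–(3).*

The proof is in Appendix A.3. By Theorem 1, the bound applies to the TDCSI, to the NCSI, and to every family that implies the TDCSI and is valid for $\bigcap_kW_k$.

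### 4.5 Size of compact formulations

Instead of separating the TDCSI, one may enforce them with auxiliary variables. A *formulation of size $q$* is a system of $q$ linear inequalities and any number of linear equations, in $x$ and arbitrary auxiliary real variables. Its *projection* is the set of vectors $x$ that extend to a solution.

**Theorem 4.**

1. *Every instance has a formulation of size $O(|V||\hat A|\log|\hat A|)$ whose projection contains all routes and is contained in $\bigcap_kW_k$. In particular, it implies all TDCSI.*
2. *Fix $\varepsilon\in[0,1)$. For all integers $m\ge n\ge1$ there is an instance with $|V|=\Theta(n)$ and $|\hat A|=\Theta(nm)$ that has the following property. Suppose that the projection of a formulation contains every route that visits all customers, and that none of its points violates a TDCSI by more than $\varepsilon$. Then the formulation has size $\Omega(n^2m)=\Omega(|V||\hat A|)$. The constants depend only on $\varepsilon$.*

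Part 1 follows from Proposition 2 and Theorem 1 by writing (4), and (7) for every customer. Part 2 is proved in Appendix A.4. It also covers the time-dependent TSP with free departure time, because only routes through all customers need to be retained.

The range of $\varepsilon$ cannot be extended. The $O(|\hat A|)$ constraints $x\ge0$ and $x(\mathrm{In}(k))\le1$ already keep every violation at most 1.

## 5 Conclusions

The TDCSI can be strengthened to an exact description of each set $W_k$, and both the original and the stronger family can be separated in almost-linear time per customer for polynomially bounded denominators. In the worst case, the factor $|V|$ is unavoidable in the size of a formulation and, under OVH, in the time for exact separation.

The violations in the proof of Theorem 3 are small, so faster separation with a fixed tolerance is not excluded. Neither is faster separation of a different family that cuts into $\bigcap_kW_k$. Our results are theoretical, and the value of the NCSI in a branch and cut code remains to be tested.

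## A Separation routines and lower bounds

### A.1 Proof of Theorem 2

We use two known results for a digraph with $\nu$ nodes and $\mu$ arcs. If the capacities are integers at most $C$, a maximum flow, and hence a minimum cut, can be computed deterministically in $\mu^{1+o(1)}\log(2C)$ time (van den Brand et al., 2023). For real capacities, $O(\nu\mu\log\nu)$ operations suffice (Goldberg & Tarjan, 1988).

For the NCSI, the network in the proof of Proposition 2 gives a most violated inequality for $k$ from one minimum cut.

For the TDCSI we adapt the cut argument of LM to $H$. Give each timed arc $e$ capacity $\bar x_e$ and each link infinite capacity. Add a node $\sigma$ with infinite-capacity arcs to $e^-$ for all $e\in\mathrm{In}(k)$. For $S\subseteq\hat A\setminus\mathrm{In}(o')$, put

$$C(S)=(\mathrm{In}(k)\setminus S)\cup(\hat\delta^+(S)\setminus\mathrm{In}(k)).$$

Then $\bar x(C(S))$ equals $\bar x(\mathrm{In}(k))$ minus the violation of (5). Note also that $\hat\delta^+(S)\subseteq C(S)$.

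The timed arcs on a $\sigma$–$s'$ path form a chain that starts in $\mathrm{In}(k)$ and ends outside $S$. Its first arc outside $S$ belongs to $C(S)$. So the minimum cut capacity is at most $\bar x(C(S))$ for every $S$.

Conversely, let $R$ be the source side of a minimum cut, which is finite, and set $S=\{e:e^+\in R\}$. No infinite arc leaves $R$. Therefore $S$ avoids $\mathrm{In}(o')$, and $e^-\in R$ whenever $e\in\mathrm{In}(k)\cup\hat\delta^+(S)$. Every arc of $C(S)$ thus leaves $R$. Hence this $S$ minimizes $\bar x(C(S))$ and maximizes the violation.

For the TDFI at $k$, use only the links built for $k$, with infinite capacities. Join a source to $e^+$ with capacity $\bar x_e$ for $e\in\mathrm{In}(k)$. Join $f^-$ to a sink with capacity $\bar x_f$ for $f\in\mathrm{Out}(k)$. By Proposition 1, the cheapest cut whose source side contains $e^+$ exactly for $e\in F$ has capacity $\bar x(\mathrm{In}(k))-\bar x(F)+\bar x(\hat\delta^+(F))$. These networks have total size $O(|\hat A|\log|\hat A|)$ over all $k$.

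In the rational case, replace infinity by $|\hat A|+1$ and multiply all capacities by $U$. The stated bounds now follow from Proposition 1. □

### A.2 Block instances

Both lower bounds use the following construction. A *block* is a set of consecutive positive integers. Give each arc $ij$ an integer *delay* $d_{ij}\ge1$ and a nonempty family of disjoint blocks. Choose $T$ at least one larger than every sum of a block element and its delay.

For each block $B$, let $\tau_{ij}=d_{ij}$ on the period $[\min B-\frac14,\max B+\frac14]$. We call the resulting timed arcs *main arcs*. The remaining maximal subintervals of $[0,T-d_{ij}]$ have length at least $\frac12$. On each, let $\tau_{ij}$ rise linearly from $d_{ij}$ to $d_{ij}+\frac18$ at the midpoint and then return linearly to $d_{ij}$.

All slopes lie in $[-\frac12,\frac12]$, so FIFO holds. An arc with $b$ blocks has $3b+2$ periods, so $|\hat A|$ is proportional to the number of main arcs. A main arc $(jk,B')$ is a successor of a main arc $(ij,B)$ exactly when $(B+d_{ij})\cap B'\ne\emptyset$.

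All sets $S$ and all walks below consist of main arcs. The other timed arcs therefore do not affect the violations that we compute.

### A.3 Proof of Theorem 3

Let $a^1,\dots,a^n$ and $b^1,\dots,b^m$ be vectors in $\{0,1\}^d$. We may assume that no $b^j$ is zero. After deleting coordinates, we may also assume that $m_i=|\{j:b^j_i=1\}|$ is positive for every $i$.

**The instance.** The customers are $c_1,\dots,c_n$, $g_1,\dots,g_d$, $h$, $h'$ and $w$. Define paths, called *lanes*, as follows.

- Lane $i\in[d]$ goes from $o$ to $g_i$ through the customers $c_l$ with $a^l_i=0$, in increasing order of $l$.
- Lane 0 is $(w,c_1,\dots,c_n,o')$.

Assign position 0 to $o$ and $w$, position $l$ to $c_l$, and position $n+1$ to $o'$ and to each $g_i$. The delay of a lane arc is the difference of the positions of its ends. Put $B_i=(i-1)m+[m]$ for $i\in[d]$, and $B_0=dm+n+3+[m]$. The arc of lane $i$ that leaves position $l$ receives the block $B_i+l$. The sets $B_i$ are disjoint, so a chain of main arcs cannot change lanes at any $c_l$.

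Let $Z=(d-1)m+n+2$, and add the following main arcs.

| Main arc | Range | Delay | Block |
|---|---|---|---|
| $(g_ih,j)$ | $b^j_i=1$ | $(d-i)m+1$ | $\{(i-1)m+j+n+1\}$ |
| $(hh',j)$ | $j\in[m]$ | $1$ | $\{Z+j\}$ |
| $(h'w,j)$ and $(h'o',j)$ | $j\in[m]$ | $m$ | $\{Z+j+1\}$ |
| $oo'$ | | $1$ | $\{1\}$ |

Then $|V|=n+d+5$ and $m\le|\hat A|=O(d(n+m))$.

**The point.** For each pair $(i,j)$ with $b^j_i=1$, take the timed walk that leaves $o$ at time $(i-1)m+j$, follows lane $i$, and continues through $(g_ih,j)$ and $(hh',j)$. For each $j$, *select* one of these walks to finish through $w$ and lane 0. The others go from $h'$ directly to $o'$.

Give each walk weight $\lambda=1/(2\sum_im_i)$, and give the route $(o,o')$ weight $\frac12$. Let $(\bar x,\bar z)$ be the resulting combination of images. No walk enters a customer more than twice, so $\bar y\le1$ and Remark 1 applies. The common denominator $1/\lambda$ is at most $2|\hat A|$.

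Changing the selection for $j$ only exchanges the continuations of two walks after their common arc $(hh',j)$. This preserves the total weight of every arc and of every consecutive pair of arcs. Hence $(\bar x,\bar z)$ does not depend on the selection. There are $O(|\hat A|)$ distinct consecutive pairs, and their weights are read off from $m$, the $m_i$ and the vectors $b^j$. The instance and the point can thus be built in $O(d(n+m)\log(d(n+m)))$ time.

**Case 1: no pair is orthogonal.** Fix $l$. For each $j$, select a walk $(i,j)$ with $a^l_i=b^j_i=1$. Its first lane avoids $c_l$, so now every walk enters $c_l$ at most once. By Proposition 2, the NCSI for $c_l$ hold. Each of the customers $g_i,h,h',w$ is entered at most once by every walk. We are therefore in case (a).

**Case 2: $a^l$ is orthogonal to $b^j$.** Let $I=\{i:b^j_i=1\}$. Every lane $i\in I$ visits $c_l$. Let $S$ consist of the main arcs of these lanes, the arcs $(g_ih,j)$ for $i\in I$, the arcs $(hh',j)$ and $(h'w,j)$, and all main arcs of lane 0 except the last. Then

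$$\bar x(S\cap\mathrm{In}(c_l))=\lambda\Big(\sum_{i\in I}m_i+m\Big).$$

The main arcs in $\hat\delta^+(S)$ are the arcs $(g_ih,j')$ with $i\in I$ and $j'\ne j$, the arc $(h'o',j)$, and the last arc of lane 0. Their total value is

$$\lambda\Big(\sum_{i\in I}(m_i-1)+(|I|-1)+m\Big).$$

So (5) is violated by $\lambda$, and we are in case (b).

**Running time.** Consider two lists of $N$ vectors. If $d+5>N^\gamma/2$, exhaustive search takes $d^{O(1)}$ time. Otherwise, put $m=N$ and split the first list into $O(N^{1-\gamma})$ groups of at most $N^\gamma/2$ vectors. Each group gives an instance with $|V|\le N^\gamma\le|\hat A|^\gamma$ and $|\hat A|=O(dN)$. An algorithm as in the statement would solve all of them in total time $(N^{2-\delta}+N^{2-\gamma}\log N)\,d^{O(1)}$, contradicting OVH. □

### A.4 Proof of Theorem 4, part 2

We use the factorization argument of Yannakakis (1991), in its form for relaxations (Braun et al., 2015), and test the factorization with a linear functional, as in Rothvoss (2017). Building the functional from a signed distribution follows an idea of Chan et al. (2016) and Göös et al. (2016). All the estimates we need are proved below.

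Put $L=\lceil2/(1-\varepsilon)\rceil\ge2$, $P=Lm$ and $Z=P+2n+1$.

**Step 1: the instance.** All blocks are singletons. There are customers $c_1,\dots,c_n$, *switches* $w^l_r$ for $l\in[L-1]$ and $r\in[n]$, and $L$ *corridors*.

Each corridor has a list of optional stops. For $l<L$ the list is $c_1,\dots,c_n$. For $l=L$ it is $c_1,\dots,c_n$ followed by all the switches. If corridor $l$ has the list $k_1,\dots,k_b$, it has its own vertices $u^l_0,\dots,u^l_b$. For each $j\in[b]$ it has an arc $u^l_{j-1}u^l_j$ of delay 2, and arcs $u^l_{j-1}k_j$ and $k_ju^l_j$ of delay 1.

For $i\in[P]$, *lane* $(l,i)$ consists of one main arc for each arc of corridor $l$. These are timed so that $u^l_j$ is visited at time $lZ+i+2j$ and $k_j$ at time $lZ+i+2j-1$.

For $l<L$, add arcs $u^l_nw^l_r$ of delay 1 and $w^l_ru^{l+1}_0$ of delay $P+r$. Whenever $i+r\le P$, give them the blocks $\{lZ+i+2n\}$ and $\{lZ+i+2n+1\}$, respectively. These two main arcs form a *passage* from lane $(l,i)$ to lane $(l+1,i+r)$. Finally, join $o$ to the start of each lane of corridor 1, and the end of each lane of corridor $L$ to $o'$, by main arcs of delay 1.

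For $l<L$, the visits of corridor $l$ and the visits to switches in the passages leaving it occur in $(lZ,(l+1)Z]$. Those of corridor $L$ occur after $LZ$. Thus a customer and a time identify at most one lane or the midpoint of one passage. For fixed $L$ we have $|V|=\Theta(n)$ and $|\hat A|=\Theta(nm)$.

**Step 2: routes and inequalities.** An *itinerary* is a tuple $I=(i_1,\dots,i_L)$ with $i_1\in[m]$ and $i_{l+1}-i_l\in[n]$. There are $mn^{L-1}$ itineraries, and their entries are at most $P$ because $n\le m$.

For $\kappa\in[L]^n$, the route $(I,\kappa)$ follows the lanes $(l,i_l)$ and the passages between them. It stops at $c_a$ in corridor $\kappa_a$, and in corridor $L$ it also stops at every switch not yet visited. It visits each customer exactly once.

For $\xi\in\{0,1\}^{[L]\times[P]}$, call lane $(l,i)$ *active* if $\xi_{l,i}=1$. Let $S_\xi$ consist of the arcs of the active lanes and of the passages that join two active lanes. Write $\xi_I=(\xi_{l,i_l})_{l\in[L]}$, and abbreviate it to $\alpha$.

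We determine which arcs of route $(I,\kappa)$ lie in $\hat\delta^+(S_\xi)$.

- A lane arc with a predecessor in $S_\xi$ lies in an active lane, so it belongs to $S_\xi$ itself.
- The only main predecessor of the second arc of a passage is its first arc, and $S_\xi$ contains both or neither.
- The first arc of the passage leaving corridor $l$ lies in $\hat\delta^+(S_\xi)$ exactly when $\alpha_l=1$ and $\alpha_{l+1}=0$.
- The arc into $o'$ lies in $\hat\delta^+(S_\xi)$ exactly when $\alpha_L=1$. The arc out of $o$ has no predecessor.

The number of these arcs is therefore $\operatorname{runs}(\alpha)$, the number of maximal runs of ones in $\alpha$, and none of them enters a customer $c_a$. The route enters $c_a$ by an arc of $S_\xi$ exactly when $\alpha_{\kappa_a}=1$. So the slack of the TDCSI $(c_a,S_\xi)$ on this route, increased by $\varepsilon$, is

$$M\big((a,\xi),(I,\kappa)\big)=\psi(\xi_I,\kappa_a),\qquad\psi(\alpha,l)=\operatorname{runs}(\alpha)-\alpha_l+\varepsilon\in[0,L].$$

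**Step 3: factorization.** Take a formulation of size $q$ as in the theorem, and fix a solution extending each route $(I,\kappa)$. Each TDCSI relaxed by $\varepsilon$ holds on the nonempty solution set. By Farkas' lemma, its slack there is a nonnegative constant plus a nonnegative combination of the $q$ slacks of the formulation.

Evaluating at the fixed solutions writes $M$ as a sum of $q+1$ nonnegative matrices of rank at most one. Each has entries at most $L$. After rescaling,

$$M=L\sum_{r=1}^{q+1}f_r\otimes g_r,\qquad f_r(a,\xi)\in[0,1],\quad g_r(I,\kappa)\in[0,1].\tag{8}$$

**Step 4: a linear functional.** Let $\mathbf e_l$ be the unit vectors of $\{0,1\}^L$. For functions $\pi$ on $\{0,1\}^L$ and $\varphi$ on $\{0,1\}^L\times[L]$, define

$$\Gamma\pi=\frac1L\Big(\pi(\mathbf 1)+(L-1)\pi(\mathbf 0)-\sum_l\pi(\mathbf e_l)\Big),\qquad\tilde E\varphi=\frac1L\sum_l\big(\varphi(\mathbf e_l,l)+\Gamma\varphi(\cdot,l)\big).$$

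The operator $\Gamma$ vanishes on affine functions, and $|\Gamma\pi|\le2\max|\pi|$.

Let $\xi$ and $\kappa$ be independent and uniform, and let a bar denote the uniform average of a function. For a matrix $\Phi$ indexed like $M$, set

$$\Phi_{a,I}(\alpha,l)=\mathbb E\big[\Phi((a,\xi),(I,\kappa))\mid\xi_I=\alpha,\ \kappa_a=l\big],\qquad\Lambda(\Phi)=\sum_{a,I}\big(\tilde E\Phi_{a,I}+\rho\,\overline{\Phi_{a,I}}\big),$$

where $\rho=1/(2L^2)$.

We have $M_{a,I}=\psi$. Since $\psi(\mathbf e_l,l)=\varepsilon$ and $\Gamma\psi(\cdot,l)=-(L-1)/L$, the choice of $L$ gives $\tilde E\psi=\varepsilon-1+1/L\le-1/L$. Also $\rho\bar\psi\le1/(2L)$. There are $mn^L$ pairs $(a,I)$, so

$$\Lambda(M)\le-\frac{mn^L}{2L}.\tag{9}$$

**Step 5: a rank-one term.** Let $f,g$ take values in $[0,1]$. Put

$$F_a=\mathbb E f(a,\xi),\qquad G_I=\mathbb E g(I,\kappa),\qquad F=\sum_aF_a,\qquad G=\sum_IG_I.$$

For fixed $(a,I)$ we have $(f\otimes g)_{a,I}(\alpha,l)=\pi(\alpha)\nu(l)$, where

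$$\pi(\alpha)=\mathbb E[f(a,\xi)\mid\xi_I=\alpha],\qquad\nu(l)=\mathbb E[g(I,\kappa)\mid\kappa_a=l].$$

Both functions are nonnegative, with $\bar\pi=F_a$ and $\bar\nu=G_I$. Let $h_{a,I}$ be the $L^2$ norm, under the uniform measure, of the part of degree at least two in the Fourier–Walsh expansion of $\pi$. Let $v_{a,I}$ be the standard deviation of $\nu$.

We bound $\tilde E(\pi\nu)$ in two ways. The operator $\Gamma$ sees only the part of $\pi$ of degree at least two, whose absolute value is at most $2^{L/2}h_{a,I}$ everywhere. Since $2\cdot2^{L/2}\le2^L$,

$$\tilde E(\pi\nu)=\frac1L\sum_l\pi(\mathbf e_l)\nu(l)+G_I\,\Gamma\pi\ge-2^LG_Ih_{a,I}.$$

Expanding $\Gamma\pi$ instead, and using $\pi(\mathbf e_l)\le2^LF_a$, gives

$$\tilde E(\pi\nu)=\frac1L\sum_l\pi(\mathbf e_l)\big(\nu(l)-G_I\big)+\frac{G_I}L\big(\pi(\mathbf 1)+(L-1)\pi(\mathbf 0)\big)\ge-2^LF_av_{a,I}.$$

The minimum of two nonnegative numbers is at most their geometric mean, so

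$$\tilde E(\pi\nu)\ge-2^L\sqrt{F_aG_I\,h_{a,I}\,v_{a,I}}.\tag{10}$$

We now sum the squares of $h_{a,I}$ and of $v_{a,I}$. The number $h_{a,I}^2$ is the sum of the squared Fourier coefficients of $f(a,\cdot)$ over the sets of at least two lanes of $I$. A fixed set of at least two lanes lies in at most $K=n^{L-2}$ itineraries. Indeed, if $i_l$ and $i_{l'}$ are prescribed with $l<l'$, the $L-2$ increments other than $i_{l+1}-i_l$ determine $I$. By Parseval's identity,

$$\sum_Ih_{a,I}^2\le K\,\mathbb Ef(a,\xi)^2\le KF_a.$$

The functions $\mathbb E[g(I,\kappa)\mid\kappa_a]-G_I$, for $a\in[n]$, are projections of $g(I,\cdot)$ onto mutually orthogonal subspaces, because the coordinates of $\kappa$ are independent. By Bessel's inequality,

$$\sum_av_{a,I}^2\le\mathbb Eg(I,\kappa)^2\le G_I.$$

Sum (10) over $(a,I)$ and apply Hölder's inequality with exponents $2,4,4$. This gives

$$\Lambda(f\otimes g)\ge\rho FG-2^LK^{1/4}(FG)^{3/4}.$$

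The right side is nonnegative if $FG\ge16^LK/\rho^4$. Otherwise the subtracted term is at most $16^LK/\rho^3$. In both cases,

$$\Lambda(f\otimes g)\ge-8L^6\,16^L\,n^{L-2}.\tag{11}$$

**Step 6: conclusion.** Apply $\Lambda$ to (8). By (9) and (11),

$$q+1\ge\frac{n^2m}{16^{L+1}L^8}.$$

Since $L$ depends only on $\varepsilon$, the formulation has size $\Omega(n^2m)=\Omega(|V||\hat A|)$. □
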